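# Covariance Adaptation for Convex Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the convex dueling bandit problem, a learner minimizes a convex loss while observing only the noisy winner of a comparison between two points. Yue and Joachims [1] introduced the problem and proved regret of order $n^{3/4}$ over $n$ rounds. The rate $\sqrt n$ was later obtained for smooth, strongly convex losses [2]. We prove regret $\tilde O(d^{3/2}\sqrt n)$ for every continuous convex loss on every convex body in $\mathbb R^d$. The link between loss differences and winning probabilities is unknown, and its slope needs no lower bound. The loss and the link may even change adversarially, provided that the losses share a minimizer. The algorithm moves the mean and covariance of a Gaussian towards the winner of each duel, using $O(d^2)$ arithmetic operations per round. The dependence on $n$ is optimal up to logarithms.

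## 1 Introduction

Systems that learn from people often receive preferences instead of scores. The dueling bandit model [1] describes this for continuous parameters. The learner proposes two points, and the probability that the first is preferred is a function, called the link, of the difference between their losses. Regret measures how strongly the best point would have been preferred to the proposals.

With numerical feedback, convexity suffices for regret $\mathrm{poly}(d)\sqrt n$, up to logarithms. Comparisons raise two further difficulties. The probability of losing a duel is not convex in the proposed point, and an unknown link cannot simply be inverted. Links also saturate, so a duel between points of very different quality says little about the size of the difference. To our knowledge, $n^{3/4}$ has remained the best rate with polynomial dependence on $d$ for general convex losses and unknown links.

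We show that the optimal exponent is $1/2$. The winner of a duel between two Gaussian samples is distributed as a mixture of Gaussians conditioned on convex sets, each of which contains the minimizer. We prove moment inequalities for one such set and average them over the mixture. This controls the regret without estimating the loss or the link.

## 2 Preliminaries

A convex body is a compact convex set with nonempty interior. Let $\mathcal X\subset\mathbb R^d$ be a convex body that lies in the unit ball and contains the centered ball of radius $1/\rho$. The learner can evaluate its gauge $g(x)=\inf\{\tau>0:x\in\tau\mathcal X\}$. The gauge is convex and satisfies $|x|\le g(x)\le\rho|x|$.

Fix an unknown point $x^*\in\mathcal X$. A *loss* is a continuous convex function $f:\mathcal X\to[0,1]$ with $f(x^*)=0$. A *link* is a nondecreasing function $\sigma:\mathbb R\to[0,1]$ that is concave on $[0,\infty)$ and satisfies $\sigma(-\tau)=1-\sigma(\tau)$. These are the shape conditions of [1]. We write $\psi=2\sigma-1$ and assume that $\psi$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$. The range of $f$ is only a normalization, since its scale can be moved into $\Lambda$.

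In round $t$ the environment chooses a loss $f_t$ and a link $\sigma_t$, which may depend on earlier rounds. The learner sees neither. It plays $x_t,x_t'\in\mathcal X$ and observes the winner, which is $x_t$ with probability $\sigma_t(f_t(x_t')-f_t(x_t))$. The regret is

$$\mathrm{Reg}_n=\sum_{t=1}^n\big[\sigma_t(f_t(x_t))+\sigma_t(f_t(x_t'))-1\big].$$

Each summand lies in $[0,1]$. The problem of [1] has a fixed loss and link. The learner knows $n$, $\rho$ and $\Lambda$, and we put

$$L=\log(8nd\rho\Lambda)>2.$$

We write $\lesssim$ for inequality up to an absolute constant, and $\gamma$ for the standard Gaussian measure, with density $\varphi$. We use five classical facts.

- **(F1)** A Gaussian measure $P$ satisfies $P(\lambda E+(1-\lambda)E')\ge P(E)^\lambda P(E')^{1-\lambda}$ for Borel sets $E,E'$ and $\lambda\in(0,1)$. Marginals of log-concave densities are log-concave [14].
- **(F2)** Conditioning $\mathcal N(a,I)$ on a convex body gives a covariance matrix $\preceq I$ [15].
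- **(F3)** A convex body $K$ with $\gamma(K)=q$ satisfies $\int_{\partial K}\varphi\ge\sqrt{2/\pi}\,\min(q,1-q)$ [16].
- **(F4)** A nonnegative random variable with a log-concave density has standard deviation at most its mean [17].
- **(F5)** For $p\ge2$, martingale differences satisfy $\big\|\max_{k\le n}|\sum_{t\le k}e_t|\big\|_p\le p\sqrt n\max_t\|e_t\|_p$. This combines the inequalities of Doob and Burkholder [18].

## 3 Related work

We first recall the two closest regret bounds. Both concern a fixed loss and link, and our proofs use neither.

**Theorem 1** (Yue and Joachims [1]). *Suppose that $f$ is differentiable, strictly convex and $G$-Lipschitz, and that $\sigma'$ is Lipschitz. For sufficiently large $n$, dueling bandit gradient descent has expected regret $O(\sqrt{dG\Lambda}\,n^{3/4})$.*

Curvature permits a faster rate.

**Theorem 2** (Kumagai [2]). *Suppose that $f$ is twice continuously differentiable, Lipschitz, smooth and strongly convex. Suppose that $\sigma$ has three bounded derivatives and that $\sigma'$ is bounded away from zero on $[-1,1]$. For sufficiently large $n$, stochastic mirror descent has expected regret $O(d\sqrt{n\log n})$, with a constant depending on these regularity parameters and on the barrier used for $\mathcal X$.*

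For a linear link, the problem reduces to a bandit with numerical feedback [3]. The query complexity of optimization by comparisons is studied in [4, 5, 6], under smoothness assumptions on the loss.

With numerical feedback, Lattimore and György [7] obtain regret with leading term $\tilde O(d^{3/2}\sqrt n)$ for unconstrained Lipschitz losses. Constraints are handled through the gauge in [8], and [9] reaches $d^{3/2}\sqrt n$ against an adversary. A subcubic dimension dependence for the optimization problem is reported in [10].

Our potential argument follows [7]. It keeps the minimizer inside an ellipsoid around the mean, adapts the covariance more slowly than the mean, and charges trace terms to the log determinant. The surrogate loss in [7] relies on convexity of the expected feedback. Lemmas 3 and 4 below replace that part of the argument.

The update rule is the rank-$\mu$ covariance update of evolution strategies [11], with two samples and one winner. It is a natural gradient step [12]. The use of dilation derivatives, and the argument from inradius and isoperimetry in Lemma 3(b), come from the work of De, Nadimpalli and Servedio on convex influences [13].

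## 4 Covariance adaptation for noisy comparisons

Let $\kappa$ be a sufficiently large absolute constant. Constants hidden in $\lesssim$ do not depend on $\kappa$. Set

$$\eta=L\sqrt{d/n},\qquad \alpha=\frac1{\kappa^{3/2}L^3\sqrt{dn}},\qquad m_1=0,\qquad C_1=I.$$

**Algorithm.** In round $t$:

1. Draw $X,X'$ independently from $\mathcal N(m_t,C_t)$.
2. If both lie in $\mathcal X$, play them and let $w_t$ be the winner. Otherwise play $(0,0)$, ignore the outcome, and let $w_t$ be the sample with the smaller gauge.
3. Update
$$m_{t+1}=m_t+\eta(w_t-m_t),\qquad C_{t+1}=(1-\alpha)C_t+\alpha(w_t-m_t)(w_t-m_t)^\top.$$

A factorization $C_t=A_tA_t^\top$ can be maintained by rank-one updates. A round therefore costs $O(d^2)$ operations and two evaluations of $g$.

We begin with a single convex body $K$. Let $Z$ have law $\gamma$ conditioned on $K$, and define

$$q=\gamma(K),\qquad b=\mathbb EZ,\qquad M=I-\operatorname{Cov}Z.$$

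For $y\in\mathbb R^d$ we have $\gamma(y+\lambda(K-y))=\lambda^d\int_K\varphi(y+\lambda(z-y))\,dz$. Differentiation gives

$$D(y):=\frac{d}{d\lambda}\log\gamma\big(y+\lambda(K-y)\big)\Big|_{\lambda=1}=\operatorname{tr}M+\langle y-b,b\rangle.\tag{1}$$

**Lemma 3** (Moments on a convex body).

*(a) $0\preceq M\preceq I$ and $q|b|^2\le1$.*

*(b) $\operatorname{tr}M\ge(1-q)/2$. If $q\ge0.99$, then $|b|^2\le\frac12\operatorname{tr}M$.*

*(c) Let $y\in K$ and $v=y-b$. Then $D(y)\ge0$, and for every $\beta>0$,*

$$v^\top Mv\le2\beta|v|\big(\operatorname{tr}M+D(y)\big)+2|v|^2e^{-\beta^2/2}.$$

*Proof.* Part (a) follows from (F2) and the Cauchy–Schwarz inequality.

Let $\nu$ be the outer unit normal of $K$, and let $\omega$ be surface measure on $\partial K$ weighted by $\varphi/q$. For a Lipschitz vector field $V$, the divergence theorem gives

$$\int\langle V,\nu\rangle\,d\omega=\mathbb E\big[\operatorname{div}V(Z)-\langle V(Z),Z\rangle\big].\tag{2}$$

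Taking $V=z-b$ and $V=z-y$, we obtain

$$\int\langle z-b,\nu\rangle\,d\omega=\operatorname{tr}M,\qquad\int\langle z-y,\nu\rangle\,d\omega=D(y).\tag{3}$$

For the first claim in (b), we may assume $\operatorname{tr}M\le1/2$, so that $\operatorname{Cov}Z\succeq I/2$. At a boundary point $z$, the variable $\langle z-Z,\nu(z)\rangle$ is nonnegative and log-concave. By (F4), its mean $\langle z-b,\nu(z)\rangle$ is at least $1/\sqrt2$. Now (3) and (F3) give $\operatorname{tr}M\ge(1-q)/\sqrt\pi\ge(1-q)/2$.

Next, $qb=-\int_{K^c}z\,d\gamma$. Hölder's inequality in the direction of $b$ gives $q|b|\le3^{1/4}(1-q)^{3/4}$. For $q\ge0.99$ this implies $|b|^2\le(1-q)/4\le\frac12\operatorname{tr}M$.

For (c), both integrands in (3) are nonnegative because $b,y\in K$. Their difference is $\langle v,\nu\rangle$. Hence $D(y)\ge0$ and

$$\int|\langle v,\nu\rangle|\,d\omega\le\operatorname{tr}M+D(y).\tag{4}$$

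Assume $v\ne0$, and put $e=v/|v|$ and $\xi=\langle e,Z-b\rangle$. Fact (F2) applies to every exponential tilt of $Z$. The log moment generating function of $\xi$ therefore has second derivative at most one, and $\Pr(|\xi|>\beta)\le2e^{-\beta^2/2}$.

Let $\chi$ clip its argument to $[-\beta,\beta]$. Apply (2) to $V(z)=\big(\chi(\langle e,z-b\rangle)-\mathbb E\chi(\xi)\big)e$. The right side equals

$$\Pr(|\xi|\le\beta)-\mathbb E[\chi(\xi)\xi]\ \ge\ 1-2e^{-\beta^2/2}-\mathbb E\xi^2\ =\ e^\top Me-2e^{-\beta^2/2}.$$

By (4), the left side is at most $2\beta(\operatorname{tr}M+D(y))/|v|$. Multiplying by $|v|^2$ proves (c). ∎

We now pass from one convex body to one duel. Put $\delta=1/(2\Lambda n^2)$, and call the $2d$ points

$$(1-\delta)x^*\pm\frac{\delta}{2\rho}e_i,\qquad i=1,\dots,d,$$

the *reference points*, where $e_i$ is the $i$th coordinate vector. By convexity, each reference point $x$ satisfies $g(x)\le1-\delta/2$, and $f(x)\le\delta$ for every loss $f$.

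**Lemma 4** (Moments of the winner). *There is an absolute constant $c_1\ge1$ for which the following holds with $\theta=1/(2c_1L)$. Consider a round with mean $m$, covariance $AA^\top\succ0$, and any loss and link. Let $w$ be the winner and $r$ the expected regret of the round. Put*

$$z=A^{-1}(w-m),\qquad s=d-\mathbb E|z|^2.$$

*Let $x$ be a reference point and $y=A^{-1}(x-m)$. If $|y|\le R$ and $d\le R\le\sqrt n$, then there is $\Gamma\ge0$ such that*

$$r\lesssim\Gamma,\tag{5}$$

$$\mathbb E\langle y,z\rangle\ge\theta\Gamma-(1+\theta)s-3/n,\tag{6}$$

$$|y|^2-\mathbb E\langle y,z\rangle^2\lesssim\sqrt L\,R\,\Gamma+1/n.\tag{7}$$

*Proof.* Let $X\sim\mathcal N(m,AA^\top)$. Set $f=\infty$ outside $\mathcal X$, and write

$$Y=f(X),\qquad q_0=\Pr(X\in\mathcal X),\qquad F_f(\tau)=\Pr(Y\le\tau),\qquad F_g(\tau)=\Pr(g(X)\le\tau).$$

Both distribution functions are positive on $(0,\infty)$ and log-concave there by (F1). They are thus locally Lipschitz on $(0,\infty)$. We take $\psi'(\tau)$ to be the right derivative of $\psi$ at $|\tau|$. It is even and nonincreasing in $|\tau|$.

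*Step 1: the winner is a mixture.* Relative to the law of $X$, the winner has density $u(x')=2\Pr(x'\text{ beats }X)\le2$. Explicitly,

$$u(x')=\begin{cases}2\big(1-F_g(g(x'))\big),&x'\notin\mathcal X,\\[2pt] 2(1-q_0)+\mathbb E[1+\psi(Y-f(x'));\,Y\le1],&x'\in\mathcal X.\end{cases}$$

It follows that $u=\int\mathbf 1_K\,\mu(dK)$ for a nonnegative measure $\mu$ on convex bodies with three parts:

- the sets $\{g\le\tau\}$, for $\tau>1$, with weight $2F_g'(\tau)\,d\tau$;
- the set $\mathcal X$, with weight $\mathbb E[1+\psi(Y-1);\,Y\le1]$;
- the sets $\{f\le\tau\}$, for $0<\tau<1$, with weight $h(\tau)\,d\tau$, where $h(\tau)=\mathbb E[\psi'(Y-\tau);\,Y\le1]$.

The total mass of $\mu$ is $u(x^*)\le2$. Identify each set with its image under $x'\mapsto A^{-1}(x'-m)$, and attach to it the quantities $q,b,M$ and $D=D(y)$ defined above. Then $\pi(dK)=q\,\mu(dK)$ is a probability measure. The law of $z$ is the $\pi$-mixture of the conditioned Gaussians. Define

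$$T=\int\operatorname{tr}M\,d\pi,\qquad B=\int|b|^2d\pi,\qquad\bar D=\int\max(D,0)\,d\pi,\qquad S=\mu\{q<0.99\}.$$

The mixture representation and Lemma 3(a,b) give

$$s=T-B,\qquad B\le T/2+S,\qquad T\ge\tfrac12\int q(1-q)\,d\mu.\tag{8}$$

*Step 2: a lower bound on $D$.* Let $\ell$ be $f$ or $g$, and suppose $\ell(x)\le c<\tau$. For $\lambda>1$, convexity gives

$$\{\ell\le c+\lambda(\tau-c)\}\subset x+\lambda\big(\{\ell\le\tau\}-x\big).$$

The two sets agree at $\lambda=1$. Differentiating their measures and using (1), we find that for almost every $\tau>c$ the set $\{\ell\le\tau\}$ satisfies

$$qD\ge(\tau-c)F_\ell'(\tau).\tag{9}$$

We use $c=\delta$ for $f$ and $c=1-\delta/2$ for $g$.

*Step 3: bounding the regret.* Put $\Delta=L(\bar D+n^{-2})$. We claim that, for an absolute constant $c_1\ge1$,

$$S\le c_1\Delta,\qquad r\le c_1(T+\Delta).\tag{10}$$

*Case 1: $q_0\le0.995$.* Choose $\tau_1\ge1$ with $F_g(\tau_1)=0.995$, and put $\tau_2=3\rho\tau_1$. The midpoint of a point of norm at most $\tau_1$ and a point of norm above $3\tau_1$ has norm above $\tau_1$. As in Borell's lemma, (F1) then gives

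$$\Pr(|X|>3\tau_1)\Pr(|X|\le\tau_1)\le\Pr(|X|>\tau_1)^2\le0.005^2.$$

Hence $F_g(\tau_2)\ge0.999$. By Cauchy–Schwarz and (9),

$$0.004^2\le\int_{\tau_1}^{\tau_2}\Big(\tau-1+\frac\delta2\Big)F_g'(\tau)^2d\tau\cdot\int_{\tau_1}^{\tau_2}\frac{d\tau}{\tau-1+\delta/2}\le\frac{\bar D}2\log\frac{6\rho}\delta\le L\bar D.$$

Here we used $\tau_1-1+\delta/2\ge\tau_1\delta/2$. Since $S\le2$ and $r\le1$, the claim follows.

*Case 2: $q_0>0.995$.* Let $\tau_0=\inf\{\tau>0:F_f(\tau)\ge0.99\}$. Then $\Pr(\tau_0\le Y\le1)\ge0.005$. We first show that

$$\psi(\tau_0)\lesssim\Delta.\tag{11}$$

If $\tau_0\le2\delta$, this holds because $\psi(\tau_0)\le n^{-2}$. Otherwise, cover $[\tau_0,1]$ by $J\le3L$ intervals $I_j=[a_j,2a_j)$, where $a_j=2^j\tau_0$ and $j\ge0$. Put $p_j=\Pr(Y\in I_j)$, and let $Y'$ be an independent copy of $Y$. For $a>0$, cut $I_j$ into $\lceil a_j/a\rceil$ equal half-open pieces. Cauchy–Schwarz gives

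$$\Pr\big(Y,Y'\in I_j,\ |Y-Y'|<a\big)\ge\frac{p_j^2}{\lceil a_j/a\rceil}\ge p_j^2\,\frac{\min(a,a_j)}{2a_j}.$$

There is a nonnegative measure $\zeta$ on $(0,\infty)$ with $\psi'(\tau)=\int\mathbf 1\{|\tau|<a\}\,\zeta(da)$. It satisfies $\psi(a_j)=\int\min(a,a_j)\,\zeta(da)$. Integrating the last display against $\zeta$ yields

$$\mathbb E[\psi'(Y-Y');\,Y,Y'\in I_j]\ge\frac{p_j^2\,\psi(a_j)}{2a_j}.$$

By (9) and the definition of $h$,

$$\bar D\ge\int_{\tau_0}^1\frac\tau2F_f'(\tau)h(\tau)\,d\tau\ge\frac14\sum_jp_j^2\psi(a_j)\ge\frac{0.005^2}{4J}\psi(\tau_0).$$

This proves (11).

In the present case, every set with $q<0.99$ has the form $\{f\le\tau\}$ with $\tau\le\tau_0$. The integral of $\psi'$ over an interval of length $\tau_0$ is at most $2\psi(\tau_0)$. Therefore $S\le\int_0^{\tau_0}h\le2\psi(\tau_0)\lesssim\Delta$.

For the regret, a round with an infeasible sample costs at most one, so

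$$r\le2(1-q_0)+\mathbb E[\psi(Y);\,Y\le1]\le2(1-q_0)+\psi(\tau_0)+\int_{\tau_0}^1\psi'(\tau)(1-F_f(\tau))\,d\tau.$$

For $\tau_0<\tau<1$ we have $F_f(\tau)\ge0.99$ and

$$h(\tau)\ge\mathbb E[\psi'(\tau-Y);\,Y\le\tau]\ge0.99\,\psi'(\tau).$$

By (8), the integral in the bound on $r$ is $\lesssim T$.

It remains to bound $1-q_0$. The sets $\{f\le\tau\}$ with $\tau_0<\tau<1$, together with $\mathcal X$, have total weight

$$\mathbb E[1+\psi(Y-\tau_0);\,Y\le1]\ge0.005.$$

Each of them has $0.99\le q\le q_0$. Thus (8) gives $1-q_0\lesssim T$, which completes the proof of (10).

*Step 4: the moment bounds.* Define $\Gamma=s+2c_1\Delta$. By (8) and (10),

$$\Gamma\ge T/2+c_1\Delta\ge0.$$

Consequently $T$, $B$, $\bar D$ and $r$ are all $\lesssim\Gamma$. This proves (5).

The only sets in the mixture that can miss $x$ are $\{f\le\tau\}$ with $\tau<\delta$. Call them exceptional. Their $\mu$-mass is at most $\Lambda\delta\le n^{-2}$. On them, (1) and Lemma 3(a) give $-qD\le2R$. Hence

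$$\mathbb E\langle y,z\rangle=\int D\,d\pi-s\ge\bar D-s-2Rn^{-2}.$$

Substituting $\bar D=\theta(\Gamma-s)-n^{-2}$ proves (6).

The left side of (7) equals $\int(y^\top My-\langle y,b\rangle^2)\,d\pi$. Exceptional sets contribute at most $R^2n^{-2}\le1/n$. On every other set $D\ge0$, so $v=y-b$ satisfies

$$|v|^2=|y|^2-2\langle v,b\rangle-|b|^2\le R^2+2\operatorname{tr}M\le4R^2.$$

Lemma 3(c) with $\beta=2\sqrt L$ now gives

$$y^\top My\le2v^\top Mv+2|b|^2\lesssim\sqrt L\,R(\operatorname{tr}M+D)+|b|^2+R^2n^{-2}.$$

Integration proves (7). ∎

The quantity $s$ can have either sign. Its coefficient in (6) is the same in every round, which allows us to sum it against the log determinant of the covariance.

**Theorem 5** (Square-root regret from comparisons). *There is an absolute constant $c$ such that, for every adaptively chosen sequence of losses and links as in Section 2, the algorithm satisfies*

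$$\mathrm{Reg}_n\le c\,d^{3/2}\sqrt n\,L^5$$

*with probability at least $1-1/n$, and also in expectation.*

*Proof.* Since $\mathrm{Reg}_n\le n$, we may assume $n\ge\kappa^4d^3L^{10}$. Put $R=\kappa dL^{5/2}$. Then

$$d\le R\le\sqrt n,\qquad\eta\le1,\qquad\alpha\le\frac12,\qquad\alpha R=\frac{\eta}{\sqrt\kappa\,L^{3/2}}.\tag{12}$$

For a reference point $x$, let $y_t=A_t^{-1}(x-m_t)$ and $U_t(x)=|y_t|^2$. Initially $U_1(x)\le1$. Let $t_*$ be the first time at which $U_t(x)>R^2$ for some reference point. Write $\mathbb E_t$ for expectation given the earlier rounds and $(f_t,\sigma_t)$. Let $r_t$ be the corresponding expected regret of round $t$.

*One update.* Put $z_t=A_t^{-1}(w_t-m_t)$ and $G_t=z_tz_t^\top-I$. Then $C_{t+1}=A_t(I+\alpha G_t)A_t^\top$. Dropping the time index, the matrix $P=(I+\alpha G)^{-1}$ satisfies

$$0\prec P\preceq2I,\qquad P=I-\alpha PG=I-\alpha G+\alpha^2GPG.$$

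Expand $U_{t+1}=(y-\eta z)^\top P(y-\eta z)$ and use $4\eta\alpha|z||Gy|\le2\eta^2|z|^2+2\alpha^2|Gy|^2$. For $t<t_*$ this gives

$$U_{t+1}-U_t\le\xi_t+2\eta(1+\theta)(d-|z_t|^2),\tag{13}$$

where

$$\xi_t=-2\eta\langle y,z\rangle+\alpha\big(|y|^2-\langle y,z\rangle^2\big)+4\alpha^2|Gy|^2+4\eta^2|z|^2-2\eta(1+\theta)(d-|z|^2).$$

Set $\xi_t=0$ for $t\ge t_*$.

*Conditional means.* The conditional law of $z_t$ has density at most $2$ relative to $\gamma$. Therefore $\mathbb E_t|z|^2\le2d$ and $\mathbb E_t|Gy|^2\le2(d+1)|y|^2$.

For $t<t_*$, apply (6) and (7). The terms containing $s$ cancel. Using (12) and $1/n\le\eta^2d$, we obtain

$$\mathbb E_t\xi_t\le-2\eta\theta\Gamma+c_2\frac{\eta\Gamma}{\sqrt\kappa\,L}+c_2\eta^2d$$

for an absolute constant $c_2$. For large $\kappa$, the second term is at most $\eta\theta\Gamma$. By (5), there is an absolute constant $c_3>0$ such that

$$\mathbb E_t\xi_t\le-c_3\,\eta\,r_t/L+c_2\eta^2d.\tag{14}$$

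*Fluctuations.* Take $p=L$. The density bound, Gaussian moment bounds and (12) give

$$\|\xi_t\|_p\lesssim\eta R\sqrt p+\alpha R^2p+\alpha^2R^2dp^2+\eta dp\lesssim\eta R\sqrt L.$$

Apply (F5), Markov's inequality, and a union bound over the reference points. With probability at least $1-2de^{-L}\ge1-1/(4n)$, every reference point satisfies

$$\max_{k\le n}\sum_{t\le k}(\xi_t-\mathbb E_t\xi_t)\lesssim L^{3/2}\sqrt n\,\eta R\le R^2/\kappa.\tag{15}$$

*The determinant.* Let $k<t_*$ and $k\le n$. The parallelogram identity for the $i$th pair of reference points gives $(C_k^{-1})_{ii}\le(2\rho R/\delta)^2$. By Hadamard's inequality,

$$-\log\det C_k\le2d\log(2\rho R/\delta)\le5dL.$$

On the other hand,

$$\log\det C_{t+1}-\log\det C_t=\log\det(I+\alpha G_t)\le\alpha(|z_t|^2-d).$$

Sum this over $t<k$, and bound the term $t=k$ below by using $d-|z_k|^2\le d$. We get

$$2\eta(1+\theta)\sum_{t\le k}(d-|z_t|^2)\le4\eta\Big(\frac{5dL}\alpha+d\Big)\le\frac{24R^2}{\sqrt\kappa}.\tag{16}$$

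*Induction.* Work on the event (15), and note that $\eta^2dn=d^2L^2\le R^2/\kappa^2$. Sum (13) and use (14)–(16). For every $k\le n$ with $k<t_*$ and every reference point,

$$U_{k+1}(x)+\frac{c_3\eta}L\sum_{t\le k}r_t\lesssim\frac{R^2}{\sqrt\kappa}.$$

For large $\kappa$ the left side is at most $R^2$, so $k+1<t_*$. By induction the inequality holds at $k=n$, and

$$\sum_{t\le n}r_t\le\frac{LR^2}{c_3\eta}=\frac{\kappa^2}{c_3}\,d^{3/2}\sqrt n\,L^5.$$

By the Azuma–Hoeffding inequality, $\mathrm{Reg}_n\le\sum_tr_t+\sqrt{nL}$ except with probability $e^{-2L}$. The total failure probability is below $1/n$. The failure event contributes at most one to the expectation. ∎

The first two moments of $z$ determine the least squares projection of the density $u$ onto the Gaussian score. This is the compatible approximation of [19]. It may fit $u$ poorly, but it preserves the derivative of the expectation of $u$ along every path of Gaussians. The proof uses the path that contracts towards a reference point, along which convexity gives (9).

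For a fixed loss and link, Theorem 5 also gives an optimization guarantee. Let $\hat x$ be chosen uniformly from the played points. After $\tilde O(d^3/\varepsilon^2)$ duels, the probability that $x^*$ beats $\hat x$ is at most $1/2+\varepsilon$.

## 5 Examples

We apply Theorem 5 to two feedback models and then examine the concavity assumption.

**Bradley–Terry preferences.** If utilities have range $H\ge1$, the normalized link is $\sigma(\tau)=1/(1+e^{-H\tau})$, and we may take $\Lambda=H$. The smallest slope of this link on $[-1,1]$ is exponentially small in $H$. Our bound depends on $H$ only through $\log H$.

The rate $\sqrt n$ is necessary even when $H=1$ and the link is known. We use the standard hypercube argument [20, Chapter 24]. Let $n\ge d^2$ and, up to rescaling, let $\mathcal X=[-1,1]^d$. For $v\in\{\pm1\}^d$, put

$$f_v(x)=\frac1{2\sqrt n}\sum_i(1-v_ix_i).$$

Flipping $v_i$ changes the log odds of any duel by at most $2/\sqrt n$. Bernoulli laws with log odds $a$ and $a'$ have relative entropy at most $(a-a')^2/8$. The two laws of the history therefore have relative entropy at most $1/2$, and total variation distance at most $1/2$.

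Averaging over $v$, the expected number of rounds with $v_ix_{t,i}\le0$ is at least $n/4$ for each $i$. Since $\sigma(\tau)-1/2\ge\tau/5$ on $[0,1]$, every learner has

$$\mathbb E\,\mathrm{Reg}_n\ge d\sqrt n/40$$

for some $v$.

**Ranking noisy evaluations.** Suppose that evaluating $x$ returns $f(x)+\xi$, with independent and identically distributed noise, and that the smaller evaluation wins. Then $\sigma$ is the distribution function of $\xi-\xi'$. It is a link whenever $\xi-\xi'$ has a bounded density that is nonincreasing on $[0,\infty)$. By concavity,

$$\sum_t\big(f(x_t)+f(x_t')\big)\le\frac{\mathrm{Reg}_n}{\sigma(1)-1/2}.$$

The algorithm thus has regret $\tilde O(d^{3/2}\sqrt n)$ in loss values while using only ranks. This covers Cauchy noise, which has no mean.

**A link that ignores small differences.** Concavity cannot simply be dropped. Let $\mathcal X$ be the unit ball, let $v$ be a uniformly random unit vector, and put

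$$f_v(x)=\frac{1-\langle v,x\rangle}2,\qquad\psi(\tau)=\operatorname{sign}(\tau)\min\{1,(|\tau|-1/4)_+\}.$$

This link satisfies all our other conditions. A duel between two points of the slab $|\langle v,x\rangle|\le1/4$ is a fair coin toss and costs at least $1/8$.

Run any learner on fair coin tosses. Its points are then independent of $v$, and each leaves the slab with probability at most $2e^{-d/32}$. This run can be coupled with the true one until the first such point. For $n\le e^{d/32}/8$, the expected regret is therefore at least $n/16$. No bound of the form $\mathrm{poly}(d,\log n)\sqrt n$ is possible for this link.

## 6 Conclusions

Convex dueling bandits admit regret $\tilde O(d^{3/2}\sqrt n)$ with an unknown link, without smoothness or strong convexity of the loss. The steepness of the link and the aspect ratio of the domain enter only through logarithms. This determines the optimal dependence on the horizon, up to logarithms, in the model of [1].

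A factor $\sqrt d$ remains between our upper and lower bounds. For well-scaled problems with $n$ below roughly $d^4$, Theorem 1 can still give the smaller bound. Our analysis does not cover changing losses without a common minimizer.
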